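\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\sD}{\mathsf D}
\newcommand{\sV}{\mathsf V}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
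\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title[Large games without strong monotonicity]{Particle approximation of large games without strong monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the McKean--Vlasov Langevin dynamics of a static mean field game and its particle system. Tangpi and Touzi proved exponential convergence and uniform in time propagation of chaos when the cost is $\ell_F$-displacement monotone with $\ell_F>0$. We prove both properties, with the same rate $1/N$, for $\ell_F=0$ and even for $\ell_F\ge -e^{-C/\sigma}$, where $\sigma$ is the temperature. The interaction may be large, nonlinear in the measure, and without a potential. Both the threshold and our convergence rate $e^{-C/\sigma}$ are optimal up to the value of $C$. The proof modifies the synchronous coupling by resampling the noise conditionally on the midpoint of the two solutions.
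\end{abstract}

\maketitle

\section{Introduction}

Consider a game in which each of $N$ players chooses an action $x^i\in\R^d$ and pays $F(x^i,m)$, where $m$ is the empirical distribution of the other actions. For large $N$, Nash equilibria are described by mean field equilibria, that is, by probability measures $m$ carried by the minimizers of $F(\cdot,m)$. One way to compute them is to let all players follow a noisy gradient descent,
\begin{equation}\label{eq:PS}
dX^{i,N}_t=-\nabla F(X^{i,N}_t,\mu_{\X^N_t})\,dt+\sqrt{2\sigma}\,dW^i_t,\qquad i=1,\dots,N.
\end{equation}
Here $\nabla$ is the gradient in $x$, and $\mu_{\X^N_t}$ is the empirical measure of $\X^N_t=(X^{i,N}_t)_{i\le N}$. The large population limit of \eqref{eq:PS} is
\begin{equation}\label{eq:MV}
dX_t=-\nabla F(X_t,m_t)\,dt+\sqrt{2\sigma}\,dW_t,\qquad m_t=\mathrm{Law}(X_t).
\end{equation}

This approach was developed by Tangpi and Touzi \cite{TT}. They showed that the invariant measures of \eqref{eq:MV} accumulate at mean field equilibria as $\sigma\to0$. Their main dynamical result \cite[Theorem 3.7]{TT} states that $m_t$ converges exponentially fast and that $\E|X^{1,N}_t-X_t|^2\le C/N$ for all $t$, provided that $F$ is $\ell_F$-displacement monotone with $\ell_F>0$.

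The condition $\ell_F>0$ is restrictive. It makes every $F(\cdot,m)$ strongly convex, so the game has a single mean field equilibrium and this equilibrium is a Dirac mass. Under this condition the dynamics already contracts without noise. When $\ell_F=0$, the game may have a continuum of equilibria and the noiseless dynamics need not contract at all. We show that the noise then supplies the contraction, uniformly in the number of players, and we determine the order of the defect of monotonicity that it can absorb.

\subsection{Description of the main results}
We work under regularity and dissipativity conditions that are implied by the standing assumption of \cite{TT}.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:main} gives uniqueness of the invariant measure, exponential convergence at rate $e^{-C/\sigma}$, and uniform in time propagation of chaos at rate $1/N$, whenever $\ell_F\ge-e^{-C/\sigma}$. It thus covers every displacement monotone cost in this class, at every temperature $\sigma\in(0,1]$.
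\item[(ii)] Theorem \ref{thm:sharp} shows that the exponential scale is the correct one. For $\ell_F=0$ the rate can be as small as $e^{-c/\sigma}$, and for $\ell_F=-e^{-c/\sigma}$ there can be several invariant measures.
\item[(iii)] Corollary \ref{cor:Nash} shows that for $\ell_F=0$ the particles form an approximate Nash equilibrium, in the sense of expected regret, even if the mean field equilibrium is not unique.
\end{enumerate}

The main difficulty is that monotonicity only controls the total squared distance between two configurations. This fits poorly with the concave distances used in reflection couplings, and there is no free energy to rely on. We argue instead by a dichotomy. Run two copies of \eqref{eq:PS} with the same noise for a short time, and let $\Delta$ be their difference and $Z$ their midpoint at the final time. If $\Delta$ has a sizeable conditional variance given $Z$, then resampling one copy given $Z$ brings the two copies closer. If this variance is small, then $\Delta$ is almost unchanged when one player makes a long excursion and returns. Along such excursions confinement dominates interaction on average, and it follows that $\Delta$ must already have contracted. Only one player is moved at a time, so the cost of the excursion does not depend on $N$.

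\subsection{Related literature}
Strong displacement monotonicity is the usual hypothesis for global convergence of dynamics with large interaction and no gradient structure. Besides \cite{TT}, it underlies the convergence results of Conger, Hoffmann, Mazumdar and Ratliff \cite{CHMR} for multispecies flows and of Cai, Mitra, Wang and Wibisono \cite{CMWW} for min-max dynamics. Arnese and Lacker \cite{AL} obtain sharp uniform in time entropy bounds for the marginals under strong monotonicity and a smallness condition. We do not consider such local bounds. Under Lasry--Lions monotonicity alone, local convergence is proved by Wang and Chizat \cite{WC} and, for zero-sum games, by Seo, Shin, Monmarch\'e and Choi \cite{SSMC}. Global convergence can fail in that setting, as shown by Mourrat and Pillaud-Vivien \cite{MP}.

Degenerate convexity has mostly been studied for the granular media equation, where $F(x,m)=V(x)+U*m(x)$ with $U$ even. The work closest in spirit to ours is that of Bolley, Gentil and Guillin \cite{BGG}, which improves on Carrillo, McCann and Villani \cite{CMV}. They use the contribution of the diffusion to the dissipation of $\cW_2$ to prove exponential convergence for degenerately convex potentials and for some nonconvex ones. The idea that noise can make up for a lack of convexity in $\cW_2$ is taken from there. Salem \cite{Sal} applied their method to particles in a double well. For degenerately convex potentials, Cattiaux, Guillin and Malrieu \cite{CGM} proved uniform propagation of chaos at a rate slower than $1/N$. These works allow superlinear forces, which we exclude, but they rely on the convolution form of the interaction. Other approaches require a small interaction \cite{DEGZ}, or a flat convex potential and log-Sobolev inequalities \cite{CRW}. For Wasserstein contraction of ordinary diffusions without uniform convexity, see \cite{CFG,Mon,Lu}.

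Three known tools enter our proofs. We combine a local contraction with a Lyapunov function in the manner of Hairer, Mattingly and Scheutzow \cite{HMS}. We compare shifted paths by Girsanov's theorem, as in the shift Harnack inequalities of Wang \cite{Wang}. We also use a standard bound for smooth functions of empirical measures, see \cite{CST}. We have not found the midpoint resampling, or the dichotomy described above, in the literature.

\subsection{Outline of the paper}
Section \ref{sec:frame} contains the assumptions and the statements. The coupling is constructed in Section \ref{sec:coupling} and is used in Section \ref{sec:proof} to prove Theorem \ref{thm:main}. Corollary \ref{cor:Nash} and Theorem \ref{thm:sharp} are proved in Section \ref{sec:last}.

\section{The framework and main results}\label{sec:frame}

\subsection{Notations}
We write $|m|_p^p=\int|x|^pm(dx)$, and $\cP_p$ is the set of probability measures on $\R^d$ with $|m|_p<\infty$. The quadratic Wasserstein distance is $\cW_2$. For $\bx\in(\R^d)^N$, let $|\bx|$ be the Euclidean norm and set
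\[
\|\bx\|=\frac{|\bx|}{\sqrt N},\qquad \mu_\bx=\frac1N\sum_{i=1}^N\delta_{x^i},\qquad \mu^{-i}_\bx=\frac1{N-1}\sum_{j\ne i}\delta_{x^j}.
\]
Thus $|\mu_\bx|_2=\|\bx\|$ and $\cW_2(\mu_\bx,\mu_\by)\le\|\bx-\by\|$. Initial errors are measured by
\[
\sD(\bx,\by)=\sum_{i=1}^N\big(w_i(\bx)+w_i(\by)\big)|x^i-y^i|^2,\qquad w_i(\bx)=1+|x^i|^2+\|\bx\|^2 .
\]
The linear derivative of a function $f$ on $\cP_2$ is denoted by $\delta_mf$. It satisfies
\[
f(m')-f(m)=\int_0^1\!\!\int\delta_mf\big((1-u)m+um',y\big)\,(m'-m)(dy)\,du.
\]

The $W^i$ are independent Brownian motions. All initial conditions are square integrable and independent of them. We let $\bar\X=(X^i)_{i\le N}$ consist of the solutions of \eqref{eq:MV} driven by the $W^i$, with independent initial conditions of law $m_0$.

\subsection{Assumptions and examples}

\begin{assumption}\label{ass}
The cost $F:\R^d\times\cP_2\to\R$ is differentiable in $x$. There are constants $L\ge1$, $a>0$, $K,M\ge0$ and $c,\eta\in[0,a)$ such that, for all $x,y\in\R^d$ and $m,m'\in\cP_2$,
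\begin{align}
|\nabla F(x,m)-\nabla F(y,m')|&\le L\big(|x-y|+\cW_2(m,m')\big),\tag{A1}\label{A1}\\
x\cdot\nabla F(x,m)&\ge a|x|^2-c|m|_2^2-K,\tag{A2}\label{A2}\\
|F(x,m)-F(y,m)-F(x,m')+F(y,m')|&\le(M+\eta|x-y|)\,\cW_2(m,m').\tag{A3}\label{A3}
\end{align}
\end{assumption}

We put $\alpha=a-c>0$ and $\theta=a-\eta>0$. Note that \eqref{A1} and \eqref{A2} force $a\le L$. A constant is called \emph{structural} if it depends only on $(d,L,a,c,K,M,\eta)$.

Assumption \ref{ass} follows from \cite[Assumption 3.3]{TT}. Indeed, \eqref{A1} and \eqref{A2} are the Lipschitz and dissipativity conditions imposed there. The bound $|F(x,m)-F(x,m')|\le C_F\cW_p(m,m')$ with $p<2$, also imposed there, gives \eqref{A3} with $M=2C_F$ and $\eta=0$. There is no restriction on the size of $L$ or $M$.

\begin{definition}
Let $\ell\in\R$. The cost $F$ is $\ell$-displacement monotone if, for all $m,m'\in\cP_2$ and every coupling $\pi$ of $m$ and $m'$,
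\[
\int(x-y)\cdot\big(\nabla F(x,m)-\nabla F(y,m')\big)\,\pi(dx,dy)\ge\ell\int|x-y|^2\,\pi(dx,dy).
\]
It is displacement monotone if this holds with $\ell=0$.
\end{definition}

Take $\pi=(1-u)\pi_m+u\delta_{(x,y)}$, where $\pi_m$ is the diagonal coupling of $m$ with itself. Dividing by $u$ and letting $u\to0$, we obtain from \eqref{A1} the well-known consequence
\begin{equation}\label{eq:semiconvex}
(x-y)\cdot\big(\nabla F(x,m)-\nabla F(y,m)\big)\ge\ell|x-y|^2 .
\end{equation}

\begin{example}\label{ex}
(i) Let $V$ be convex with Lipschitz gradient and $\liminf_{|x|\to\infty}V(x)/|x|^2>0$. Let $U$ be even and convex, with bounded Lipschitz gradient. Then $F=V+U*m$ satisfies Assumption \ref{ass} with $\eta=0$. It is displacement monotone, as one sees by symmetrizing the interaction term.

(ii) Let $V$ be as in (i). Let $k$ be a smooth, compactly supported, antisymmetric kernel such that $V+k(\cdot,y)$ is convex for every $y$, and put $F(x,m)=V(x)+\int k(x,y)m(dy)$. The function $V(x)-V(y)+k(x,y)$ is convex-concave, so its descent-ascent vector field is monotone. Integrating this property against $\pi\otimes\pi$ shows that $F$ is displacement monotone. This game has no potential unless $k=0$. If $V$ and all $k(\cdot,y)$ vanish on some ball, then every probability measure on that ball is a mean field equilibrium, and no $\ell_F>0$ is admissible.
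\end{example}

For the statements on the particle system we use one of the following conditions:
\begin{align}
&\text{$\delta_m\nabla F$ and $\delta^2_{mm}\nabla F$ exist and are bounded by a constant $\Gamma$};\tag{S1}\label{S1}\\
&\text{$\delta_m\nabla F(x,m,y)$ exists and is $\Gamma$-Lipschitz in each of $x$, $m$ (for $\cW_2$) and $y$}.\tag{S2}\label{S2}
\end{align}
Condition \eqref{S1} is part of the hypothesis of \cite[Theorem 3.7(ii)]{TT}.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. There is a structural constant $C_*>0$ with the following property. Let $\sigma\in(0,1]$, and suppose that $F$ is $\ell_F$-displacement monotone with
\[
\ell_F\ge-\lambda_\sigma,\qquad\text{where }\lambda_\sigma:=e^{-C_*/\sigma}.
\]
\begin{itemize}
\item[(i)] Equation \eqref{eq:MV} has a unique invariant measure $m^\sigma\in\cP_2$, and for every $m_0\in\cP_2$,
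\[
\sup_{t\ge0}\,e^{2\lambda_\sigma t}\,\cW_2^2(m_t,m^\sigma)<\infty .
\]
\item[(ii)] Under \eqref{S1}, there is a constant $C$, independent of $N$ and of $\X_0^N$, such that
\begin{equation}\label{eq:PoC}
\sup_{t\ge0}\sum_{i=1}^N\E|X^{i,N}_t-X^i_t|^2\le C\big(1+\E\,\sD(\X^N_0,\bar\X_0)\big).
\end{equation}
In particular, if $\X^N_0=\bar\X_0$, then
\[
\sup_{N}\,\sup_{t\ge0}\,N\,\E|X^{1,N}_t-X^1_t|^2<\infty.
\]
The same holds, for $N\ge2$, if $\mu_{\X^N_t}$ is replaced by $\mu^{-i}_{\X^N_t}$ in \eqref{eq:PS}.
\item[(iii)] Under \eqref{S2}, and for $N\ge64\Gamma/\theta$, the transition kernel $P^N_t$ of \eqref{eq:PS} satisfies
\[
\cW_2^2\big(P^N_t(\bx,\cdot),P^N_t(\by,\cdot)\big)\le Ce^{-2\lambda_\sigma t}\,\sD(\bx,\by)
\]
for all $t,\bx,\by$, with a structural constant $C$.
\end{itemize}
\end{theorem}

\begin{remark}
If $\ell_F\ge0$, the distance between two solutions of \eqref{eq:PS} driven by the same noise is nonincreasing, see \eqref{eq:mono}. By comparison with the solution started at $\bar\X_0$, one may then replace $\sD(\X^N_0,\bar\X_0)$ in \eqref{eq:PoC} by the unweighted error $|\X^N_0-\bar\X_0|^2$ used in \cite{TT}. For $\ell_F<0$, and for the system with $\mu^{-i}$, we claim only the weighted bound.
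\end{remark}

The next result shows that none of the three quantitative features of Theorem \ref{thm:main} can be essentially improved. These are the rate, the threshold for $\ell_F$, and the condition $\eta<a$.

\begin{theorem}\label{thm:sharp}
Let $d=1$. There are $c_*,\sigma_0>0$ and costs $(F_\kappa)_{\kappa\in[0,1]}$ satisfying Assumption \ref{ass} with $\eta=0$, \eqref{S1} and \eqref{S2}, all with constants independent of $\kappa$, such that $F_\kappa$ is $(-\kappa)$-displacement monotone and the following holds for $\sigma\le\sigma_0$.
\begin{itemize}
\item[(i)] For $F=F_0$, there is $m_0\in\cP_2$ with $\cW_2(m_t,m^\sigma)\ge\exp(-te^{-c_*/\sigma})$ for all $t\ge0$.
\item[(ii)] For $F=F_\kappa$ with $\kappa=e^{-c_*/\sigma}$, equation \eqref{eq:MV} has at least two invariant measures in $\cP_2$.
\end{itemize}
Moreover, there is a displacement monotone cost satisfying \eqref{A1}--\eqref{A3} with $c<a=\eta$ for which \eqref{eq:MV} has a continuum of invariant measures at every $\sigma\in(0,1]$.
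\end{theorem}

Finally we return to the game. Let $\cR(x,m)=F(x,m)-\min_yF(y,m)$ be the regret of the action $x$ against $m$. A profile $\bx$ is an $\epsilon$-Nash equilibrium if $\cR(x^i,\mu^{-i}_\bx)\le\epsilon$ for all $i$.

\begin{corollary}\label{cor:Nash}
Let $F$ be displacement monotone and satisfy Assumption \ref{ass} and \eqref{S1}. Let $\sigma\in(0,1]$ and $\X^N_0=\bar\X_0$. There is a constant $C$, which depends on $\sigma$ but not on $t\ge0$ or $N\ge2$, such that
\[
\max_{i\le N}\E\,\cR\big(X^{i,N}_t,\mu^{-i}_{\X^N_t}\big)\le\sigma d+C\big(e^{-\lambda_\sigma t}+N^{-1/2}+r_{N-1}\big).
\]
Here $r_n^2$ is the expected squared $\cW_2$ distance between $m^\sigma$ and the empirical measure of $n$ independent samples from it.
\end{corollary}

One has $r_n\to0$, and explicit rates are given in \cite{FG}.

\section{Midpoint coupling of particle systems}\label{sec:coupling}

Fix $N\ge1$, $\sigma\in(0,1]$ and $\kappa\in[0,\alpha/4]$. In this section the cost may depend on time. We assume that each $F_s$ satisfies Assumption \ref{ass} with the same constants and is $(-\kappa)$-displacement monotone, and that $\nabla F_s(x,m)$ is continuous in $s$. We study
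\begin{equation}\label{eq:SDE}
d\X_s=-b_s(\X_s)\,ds+\sqrt{2\sigma}\,dW_s,\qquad b^i_s(\bx)=\nabla F_s(x^i,\mu_\bx),
\end{equation}
where $W=(W^i)_{i\le N}$. Two special cases give sharper conclusions:
\begin{itemize}
\item the \emph{smooth case}, where $F_s=F$ satisfies \eqref{S2} and $N\ge64\Gamma/\theta$;
\item the \emph{frozen case}, where $N=1$ and $F_s(x,m)$ does not depend on $m$.
\end{itemize}
Throughout the section, $C$ denotes structural constants.

Write $\bv=\bx-\by$. By \eqref{A1}, by monotonicity applied to $\pi=\frac1N\sum_i\delta_{(x^i,y^i)}$, and by \eqref{eq:semiconvex},
\begin{gather}
|b^i_s(\bx)-b^i_s(\by)|\le L(|v^i|+\|\bv\|),\qquad |b_s(\bx)-b_s(\by)|\le2L|\bv|,\label{eq:lip}\\
\bv\cdot(b_s(\bx)-b_s(\by))\ge-\kappa|\bv|^2,\qquad v^i\cdot(b^i_s(\bx)-b^i_s(\by))\ge-\kappa|v^i|^2-L|v^i|\,\|\bv\|.\label{eq:mono}
\end{gather}
We use the time step
\[
\tau=\frac{\theta}{160L^2},\qquad\text{so that }\ \max(\tau,\theta\tau)\le L\tau\le\frac1{160}.
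\]
Let $\X,\Y$ solve \eqref{eq:SDE} from $\bx,\by$ with the same noise, and set
\[
\Delta=\X-\Y,\qquad Z=\tfrac12(\X+\Y).
\]

\subsection{A Lyapunov function}
For $x,y$ in any Euclidean space, let $q(x,y)=(|x|^2+|y|^2)|x-y|^2$. Define
\[
\cU(\bx,\by)=\sum_{i=1}^Nq(x^i,y^i)+\frac AN\,q(\bx,\by),\qquad A=\frac4\alpha\Big(c+\frac{L^2}a\Big)\ge1 .
\]
Then $\sD(\bx,\by)\le2|\bv|^2+\cU(\bx,\by)\le A\,\sD(\bx,\by)$.

\begin{lemma}\label{lem:lyap}
There is a structural constant $K_1\ge1$ such that, for $s\le\tau$,
\[
|\Delta_s|\le e^{\kappa s}|\bv|,\qquad \E\,w_i(\X_s)\le Cw_i(\bx),\qquad \E\,\cU(\X_s,\Y_s)\le e^{-\alpha s}\,\cU(\bx,\by)+K_1|\bv|^2.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:mono}. By It\^o's formula and \eqref{A2}, the drift of $|X^i|^2$ is at most $-2a|X^i|^2+2c\|\X\|^2+2K+2d$. The drift of $w_i(\X)$ is therefore at most $Cw_i(\X)$, which gives the second bound.

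Put $p_i=|X^i|^2+|Y^i|^2$, $\bar p=\frac1N\sum_ip_i$ and $K'=4K+4d$. The drifts of $p_i$ and $\bar p$ are at most $-2ap_i+2c\bar p+K'$ and $-2\alpha\bar p+K'$, respectively. The process $\Delta$ has finite variation, and \eqref{eq:mono} together with $\kappa\le a/4$ gives
\[
\frac d{ds}|\Delta|^2\le2\kappa|\Delta|^2,\qquad \frac d{ds}|\Delta^i|^2\le a|\Delta^i|^2+\frac{2L^2}a\|\Delta\|^2 .
\]
Hence the drifts of $\cU_1=\sum_ip_i|\Delta^i|^2$ and $\cU_2=\bar p|\Delta|^2$ are at most
\[
-a\,\cU_1+\frac{\alpha A}2\,\cU_2+K'|\Delta|^2\qquad\text{and}\qquad-\frac{3\alpha}2\,\cU_2+K'|\Delta|^2 .
\]
So the drift of $\cU=\cU_1+A\,\cU_2$ is at most $-\alpha\,\cU+(1+A)K'|\Delta|^2$. All moments of $\X$ and $\Y$ are finite, so we may take expectations and integrate.
\end{proof}

\subsection{Excursions of one player}
The next lemma is the only place where \eqref{A3} is used. It says that confinement dominates interaction on average along a long segment.

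\begin{lemma}\label{lem:line}
Let $F$ satisfy Assumption \ref{ass}. Let $x-y=\delta e$ with $\delta\ge0$ and $|e|=1$, and let $R\ge1$. Put $\zeta=K+L(|x|+|y|+|m|_2)$. Then
\[
\frac1{2R}\int_{-R}^Re\cdot\big[\nabla F(x+re,m)-\nabla F(y+re,m')\big]dr\ge\Big(a-\frac\zeta R\Big)\delta-\Big(\eta+\frac MR\Big)\cW_2(m,m').
\]
\end{lemma}

\begin{proof}
Let $\phi(r)=e\cdot\nabla F(y+re,m)$. By \eqref{A2}, $\pm e\cdot\nabla F(\pm Re,\delta_0)\ge aR-K$. By \eqref{A1}, it follows that $\pm\phi(\pm R+u)\ge aR-\zeta$ for $u\in[0,\delta]$. Therefore
\[
\int_{-R}^R[\phi(r+\delta)-\phi(r)]\,dr=\int_0^\delta[\phi(R+u)-\phi(-R+u)]\,du\ge2(aR-\zeta)\delta .
\]
The remaining term is $\int_{-R}^Re\cdot[\nabla F(y+re,m)-\nabla F(y+re,m')]\,dr$. It is the increment of $F(\cdot,m)-F(\cdot,m')$ between $y-Re$ and $y+Re$. By \eqref{A3}, it is at least $-(M+2\eta R)\cW_2(m,m')$.
\end{proof}

We now prove the dichotomy announced in the introduction. Set
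\[
\sV=\E\big|\Delta_\tau-\E[\Delta_\tau\,|\,Z_\tau]\big|^2 .
\]

\begin{lemma}\label{lem:key}
Let $H>0$. There are $\Lambda\ge0$ and $C_1>0$, depending only on $H$ and the structural constants, with the following property. If $\cU(\bx,\by)\le H|\bv|^2$ and $|\bv|\ge\Lambda$, then
\begin{equation}\label{eq:key}
\E|\Delta_\tau|^2-\frac12\sV\le\big(e^{2\kappa\tau}-2\eps_0\big)|\bv|^2,\qquad \eps_0:=\Big(\frac{\theta\tau}{32}\Big)^2e^{-2C_1/\sigma}.
\end{equation}
In the smooth and frozen cases one can take $\Lambda=0$. In the frozen case, \eqref{eq:key} holds without the term $-\frac12\sV$.
\end{lemma}

\begin{proof}
We may assume that $\bv\ne0$. Put $n_i=|v^i|+\|\bv\|$, and note that
\[
\sum_i|v^i|\,\|\bv\|\le|\bv|^2,\qquad \sum_i|v^i|n_i\le2|\bv|^2.
\]

\noindent{\bf 1.} \emph{The difference as a function of the midpoint.} For a continuous path $z:[0,\tau]\to(\R^d)^N$, let $\Delta[z]$ solve
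\begin{equation}\label{eq:ODE}
\dot\Delta_s=-\big[b_s(z_s+\Delta_s/2)-b_s(z_s-\Delta_s/2)\big],\qquad\Delta_0=\bv .
\end{equation}
Then $\Delta=\Delta[Z]$, and $Z$ solves the closed equation
\begin{equation}\label{eq:Z}
dZ_s=-B_s[Z]\,ds+\sqrt{2\sigma}\,dW_s,\qquad B_s[z]=\tfrac12\big[b_s(z_s+\Delta_s[z]/2)+b_s(z_s-\Delta_s[z]/2)\big].
\end{equation}
By \eqref{eq:lip} and Gronwall's lemma, $|\Delta_s[z+h]-\Delta_s[z]|\le2(e^{2Ls}-1)\sup_{[0,s]}|h|$. Consequently
\begin{equation}\label{eq:Blip}
|B_s[z+h]-B_s[z]|\le4L\sup_{[0,s]}|h|,
\end{equation}
and uniqueness in law holds for \eqref{eq:Z}.

For every $z$ we have $|\Delta_\tau[z]|\le e^{\kappa\tau}|\bv|$ and $|\Delta_\tau[z]-\bv|\le4L\tau|\bv|$. Since $16L^2\tau\le\theta/4$, expanding the square $|\Delta_\tau[z]-\bv|^2$ yields
\begin{equation}\label{eq:polar}
|\Delta_\tau[z]|^2\le2\,\bv\cdot\Delta_\tau[z]-\Big(1-\frac{\theta\tau}4\Big)|\bv|^2 .
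\end{equation}
Next, by \eqref{eq:lip}, the function $u_i(s)=|\Delta^i_s[z]-v^i|+\|\Delta_s[z]-\bv\|$ satisfies $u_i(s)\le3L\int_0^s(n_i+u_i)$. Hence $u_i(s)\le6Lsn_i$. Replacing $\Delta_s$ by $\bv$ on the right of \eqref{eq:ODE} thus changes the integral of its $i$-th component by at most $3L^2\tau^2n_i$. Restricting this integral to $I=[\tau^2,\tau-\tau^2]$ costs at most $2L\tau^2n_i$ more. So, for every $z$,
\begin{equation}\label{eq:euler}
\Big|\Delta^i_\tau[z]-v^i+\int_I\big[b^i_s(z_s+\bv/2)-b^i_s(z_s-\bv/2)\big]ds\Big|\le5L^2\tau^2n_i .
\end{equation}

\medskip\noindent{\bf 2.} \emph{Contraction along excursions.} Write $v^i=|v^i|e^i$ with $|e^i|=1$. Let $\be_i\in(\R^d)^N$ have $i$-th component $e^i$ and all other components zero. For $R\ge1$ to be chosen and $|r|\le R$, define
\[
h^{i,r}_s=r\,\min\Big\{1,\frac s{\tau^2},\frac{\tau-s}{\tau^2}\Big\}\,\be_i .
\]
This path vanishes at $0$ and $\tau$, and it equals $r\be_i$ on $I$. For $\xi\in(\R^d)^N$, define $\rho(\xi)=\rho_{s,i,r}(\xi)$ by
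\[
b^i_s(\xi+r\be_i)=\nabla F_s(\xi^i+re^i,\mu_\xi)+\rho(\xi),
\]
and let $\omega_i=\sup_{s,r,\xi}|\rho(\xi+\bv/2)-\rho(\xi-\bv/2)|$. We claim that
\begin{equation}\label{eq:self}
\sum_i|v^i|\,\omega_i\le\frac\theta8|\bv|^2 .
\end{equation}
In general $|\rho|\le LR/\sqrt N$, so the sum is at most $2LR|\bv|$. Thus \eqref{eq:self} holds if $|\bv|\ge\Lambda:=16LR/\theta$. In the frozen case $\rho=0$. In the smooth case, with $\nu_u=(1-u)\mu_\xi+u\mu_{\xi+r\be_i}$,
\[
\rho(\xi)=\frac1N\int_0^1\big[\delta_m\nabla F(\xi^i+re^i,\nu_u,\xi^i+re^i)-\delta_m\nabla F(\xi^i+re^i,\nu_u,\xi^i)\big]du .
\]
This gives $\omega_i\le4\Gamma n_i/N$, and \eqref{eq:self} holds for every $\bv$ because $N\ge64\Gamma/\theta$.

Put $\xi_s^\pm=Z_s\pm\bv/2$ and $\zeta^i_s=K+L(|\xi^{+,i}_s|+|\xi^{-,i}_s|+\|\xi^+_s\|)$. These quantities do not depend on $r$. We apply \eqref{eq:euler} to $z=Z+h^{i,r}$, average over $r$, and use Lemma \ref{lem:line} with the points $\xi_s^{\pm,i}$ and the measures $\mu_{\xi_s^\pm}$. This gives
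\begin{align*}
\frac1{2R}\int_{-R}^Re^i\cdot\Delta^i_\tau[Z+h^{i,r}]\,dr\le{}&|v^i|-|I|\big(a|v^i|-\eta\|\bv\|\big)+\frac1R\int_I\big(\zeta^i_s|v^i|+M\|\bv\|\big)ds\\
&+\tau\omega_i+5L^2\tau^2n_i .
\end{align*}
By Lemma \ref{lem:lyap}, $\E\zeta^i_s\le C(w_i(\bx)+w_i(\by))$, so that $\sum_i|v^i|^2\,\E\zeta^i_s\le C(2+H)|\bv|^2$. We now fix $R\ge1$ such that $(C(2+H)+M)/R\le\theta/16$. Multiply the last display by $|v^i|$, sum over $i$ and take expectations. Using $|I|\ge\tau/2$, \eqref{eq:self} and $10L^2\tau=\theta/16$, we get
\begin{equation}\label{eq:loop}
\sum_i\frac1{2R}\int_{-R}^R\E\big[v^i\cdot\Delta^i_\tau[Z+h^{i,r}]\big]dr
\le\Big(1-\frac{\theta\tau}2+\frac{\theta\tau}{16}+\frac{\theta\tau}8+\frac{\theta\tau}{16}\Big)|\bv|^2=\Big(1-\frac{\theta\tau}4\Big)|\bv|^2 .
\end{equation}

\medskip\noindent{\bf 3.} \emph{The cost of an excursion.} Fix $h=h^{i,r}$. The process $Z+h$ starts at $Z_0$ and solves \eqref{eq:Z} with $dW_s$ replaced by $dW_s+\gamma_s\,ds$, where
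\[
\gamma_s=\frac{\dot h_s+B_s[Z+h]-B_s[Z]}{\sqrt{2\sigma}} .
\]
By \eqref{eq:Blip}, $\int_0^\tau|\gamma_s|^2ds\le2C_1/\sigma$ with $C_1=R^2(\tau^{-2}+8L^2\tau)$. Define
\[
d\mathbb Q=\exp\Big(-\int_0^\tau\gamma_s\cdot dW_s-\frac12\int_0^\tau|\gamma_s|^2ds\Big)d\mathbb P.
\]
By Girsanov's theorem, the law of $Z+h$ under $\mathbb Q$ is the law of $Z$ under $\mathbb P$. Moreover $\E^{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\le e^{2C_1/\sigma}$. The Cauchy--Schwarz inequality gives, for every measurable functional $G$,
\begin{equation}\label{eq:girs}
\E|G(Z+h)|\le e^{C_1/\sigma}\big(\E|G(Z)|^2\big)^{1/2}.
\end{equation}

\medskip\noindent{\bf 4.} \emph{Conclusion.} Let $g$ be a Borel function with $g(Z_\tau)=\E[\Delta_\tau|Z_\tau]$, and put $G_i(z)=\Delta^i_\tau[z]-g^i(z_\tau)$. Then $\sum_i\E|G_i(Z)|^2=\sV$. Since $h^{i,r}_\tau=0$,
\[
\E\,G_i(Z+h^{i,r})=\E\,\Delta^i_\tau[Z+h^{i,r}]-\E\,\Delta^i_\tau .
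\]
Combining \eqref{eq:loop}, \eqref{eq:girs} and the Cauchy--Schwarz inequality in $i$, we find
\[
\bv\cdot\E\Delta_\tau\le\Big(1-\frac{\theta\tau}4\Big)|\bv|^2+e^{C_1/\sigma}\sqrt\sV\,|\bv|.
\]
By \eqref{eq:polar},
\[
\E|\Delta_\tau|^2\le\Big(1-\frac{\theta\tau}4\Big)|\bv|^2+2e^{C_1/\sigma}\sqrt\sV\,|\bv| .
\]
If $\sV\le4\eps_0|\bv|^2$, the right side is at most $(1-\theta\tau/8)|\bv|^2\le(1-2\eps_0)|\bv|^2$, and \eqref{eq:key} follows. If $\sV>4\eps_0|\bv|^2$, then \eqref{eq:key} follows from $|\Delta_\tau|\le e^{\kappa\tau}|\bv|$.

In the frozen case the sum in \eqref{eq:loop} has one term. By \eqref{eq:polar}, there is then some $r$ such that $\E|\Delta_\tau[Z+h^{1,r}]|^2\le(1-\theta\tau/4)|\bv|^2$. Apply \eqref{eq:girs} to $G(z)=e^{2\kappa\tau}|\bv|^2-|\Delta_\tau[z]|^2$, which takes values in $[0,2|\bv|^2]$. We obtain
\[
(\theta\tau/4)^2|\bv|^4\le2e^{2C_1/\sigma}|\bv|^2\,\E G(Z).
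\]
Hence $\E G(Z)\ge2\eps_0|\bv|^2$, which is the last claim.
\end{proof}

\subsection{Resampling at the midpoint}
Set $\varrho=1-e^{-\alpha\tau}$ and $H=8K_1/\varrho$. Let $\Lambda$ and $\eps_0$ be given by Lemma \ref{lem:key} for this $H$, and define
\begin{equation}\label{eq:D}
\eps=\min(\eps_0,\varrho),\qquad\beta=\frac\eps{2K_1},\qquad\cD(\bx,\by)=|\bx-\by|^2+\beta\,\cU(\bx,\by).
\end{equation}
Note that $\beta\,\sD\le\cD\le A\,\sD$, and that none of these constants depends on $N$ or $\kappa$.

\begin{proposition}\label{prop:step}
Assume that $\kappa\le\min(\alpha/4,\eps)$. Let $(\X_0,\Y_0)$ be a random pair independent of $W$. On an extension of the probability space there is a Brownian motion $\widetilde W$ on $[0,\tau]$, independent of $(\X_0,\Y_0)$, with the following property. If $\X$ solves \eqref{eq:SDE} from $\X_0$ with noise $W$, and $\widetilde\Y$ solves it from $\Y_0$ with noise $\widetilde W$, then
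\[
\E\,\cD(\X_\tau,\widetilde\Y_\tau)\le\Big(1-\frac\eps2\Big)\E\,\cD(\X_0,\Y_0)+2\eps\Lambda^2 .
\]
In the smooth case $\Lambda=0$. In the frozen case $\Lambda=0$ and one can take $\widetilde W=W$.
\end{proposition}

\begin{proof}
Choose $\widetilde W$ so that, conditionally on $(\X_0,\Y_0,Z_\tau)$, the paths $W$ and $\widetilde W$ on $[0,\tau]$ are independent and identically distributed. Then $(\X_0,\Y_0,Z_\tau,\widetilde W)$ has the same law as $(\X_0,\Y_0,Z_\tau,W)$. In particular, $\widetilde W$ is a Brownian motion in its own filtration and is independent of $(\X_0,\Y_0)$.

We mark with a tilde the processes driven by $\widetilde W$. Since $Z_\tau$ is a function of $(\X_0,\Y_0,W)$, the equality in law gives $\widetilde Z_\tau=Z_\tau$ almost surely. By conditioning, we may assume that $(\X_0,\Y_0)=(\bx,\by)$.

Dropping the index $\tau$, we have $\X=Z+\Delta/2$ and $\widetilde\Y=Z-\widetilde\Delta/2$, where $\Delta$ and $\widetilde\Delta$ are independent and identically distributed given $Z$. Therefore
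\begin{equation}\label{eq:gain}
\E|\X-\widetilde\Y|^2=\E\Big|\frac{\Delta+\widetilde\Delta}2\Big|^2=\E|\Delta|^2-\frac12\sV .
\end{equation}
Resampling does not increase $\E\,\cU$. Indeed,
\[
q(\X,\widetilde\Y)=\Big(2|Z|^2+Z\cdot(\Delta-\widetilde\Delta)+\frac{|\Delta|^2+|\widetilde\Delta|^2}4\Big)\Big|\frac{\Delta+\widetilde\Delta}2\Big|^2 ,
\]
and the contribution of $Z\cdot(\Delta-\widetilde\Delta)$ has mean zero by symmetry. Hence
\[
\E\,q(\X,\widetilde\Y)\le\E\Big[|Z|^2(|\Delta|^2+|\widetilde\Delta|^2)+\frac{(|\Delta|^2+|\widetilde\Delta|^2)^2}8\Big]\le\E\Big[2|Z|^2|\Delta|^2+\frac{|\Delta|^4}2\Big]=\E\,q(\X,\Y).
\]
The same computation applies to each $q(X^i,\widetilde Y^i)$. Writing $\cU$ for $\cU(\bx,\by)$, Lemma \ref{lem:lyap} thus gives
\begin{equation}\label{eq:Ustep}
\beta\,\E\,\cU(\X,\widetilde\Y)\le(1-\varrho)\beta\,\cU+\frac\eps2|\bv|^2 .
\end{equation}

We have $e^{2\kappa\tau}\le1+\eps$. If the hypotheses of Lemma \ref{lem:key} hold, then \eqref{eq:gain} is at most $(1-\eps)|\bv|^2$. If they fail, then \eqref{eq:gain} is at most $(1+\eps)|\bv|^2$, and $|\bv|^2\le\cU/H+\Lambda^2$. Since $2\eps/H=\varrho\beta/2$, in both cases
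\[
\E|\X-\widetilde\Y|^2\le(1-\eps)|\bv|^2+\frac\varrho2\beta\,\cU+2\eps\Lambda^2 .
\]
Adding \eqref{eq:Ustep} and using $\eps\le\varrho$ proves the estimate. In the frozen case, the last assertion of Lemma \ref{lem:key} allows the same argument with $\Y$ in place of $\widetilde\Y$.
\end{proof}

\section{Contractivity and propagation of chaos}\label{sec:proof}

We apply Section \ref{sec:coupling} with $K$ replaced by the larger structural constant
\[
\bar K=K+c\Big(1+\frac{K+d}\alpha\Big).
\]
This will let us use the same constants for $F$ and for the frozen costs $F(\cdot,m_t)$. By \eqref{eq:key} and \eqref{eq:D}, there is a structural $C_*$ such that
\[
\lambda_\sigma=e^{-C_*/\sigma}\le\tfrac18\min(\eps,\alpha)\qquad\text{for all }\sigma\in(0,1].
\]
We fix this $C_*$ and take $\kappa=\lambda_\sigma$.

\subsection{Convergence to the invariant measure}

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (iii)]
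Apply Proposition \ref{prop:step} on $\lfloor t/\tau\rfloor\ge2t-1$ successive intervals, and use the same noise for both systems during the remaining time. This yields a coupling of the time $t$ laws of any two solutions of \eqref{eq:PS} such that
\begin{equation}\label{eq:iter}
\E|\X_t-\Y_t|^2\le Ce^{-\eps t}\,\E\,\sD(\X_0,\Y_0)+C\Lambda^2,
\end{equation}
with $C$ structural. In the smooth case $\Lambda=0$, which proves (iii).

To prove (i), write $S_tm_0=m_t$ for the semigroup of \eqref{eq:MV}. Synchronous coupling and monotonicity give
\begin{equation}\label{eq:stab}
\cW_2(S_tm,S_tm')\le e^{\kappa t}\,\cW_2(m,m').
\end{equation}
If $\X^N_0=\bar\X_0$, then \eqref{A1}, Gronwall's lemma and the law of large numbers give, for fixed $t$,
\[
\E\|\X^N_t-\bar\X_t\|^2\le C_t\int_0^t\E\,\cW_2^2(\mu_{\bar\X_s},m_s)\,ds\xrightarrow[N\to\infty]{}0 .
\]
Hence $\E\,\cW_2^2(\mu_{\X^N_t},m_t)\to0$. Now take $\X_0\sim m^{\otimes N}$ and $\Y_0\sim(m')^{\otimes N}$ in \eqref{eq:iter}, divide by $N$ and let $N\to\infty$. We obtain
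\begin{equation}\label{eq:P4}
\cW_2^2(S_tm,S_tm')\le Ce^{-\eps t}\big(1+|m|_4^4+|m'|_4^4\big),\qquad m,m'\in\cP_4 .
\end{equation}

From now on $C$ may also depend on $\sigma$, $m_0$ and $\Gamma$, but never on $t$ or $N$. By It\^o's formula and \eqref{A2},
\begin{equation}\label{eq:m2}
|m_t|_2^2\le e^{-2\alpha t}|m_0|_2^2+\frac{K+d}\alpha .
\end{equation}
The drift of $|X_t|^4$ is then at most $-2a|X_t|^4+C$, so that
\begin{equation}\label{eq:m4}
\E\big[|X_t|^4\,\big|\,X_0\big]\le e^{-2at}|X_0|^4+C .
\end{equation}
In particular $(S_s\delta_0)_{s\ge0}$ is bounded in $\cP_4$. By \eqref{eq:P4} with $m=\delta_0$ and $m'=S_s\delta_0$, the family $S_t\delta_0$ is Cauchy in $\cW_2$ as $t\to\infty$. Its limit $m^\sigma$ belongs to $\cP_4$, and it is invariant by \eqref{eq:stab}.

Finally, let $m_0\in\cP_2$ be arbitrary, and let $\hat m_t$ be the law of $X_t\mathbf 1_{\{|X_0|^2\le e^{at}\}}$. By \eqref{eq:m4} we have $|\hat m_t|_4\le C$. By \eqref{eq:m4} and the inequalities of Jensen and Markov,
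\[
\cW_2^2(m_t,\hat m_t)\le\E\big[(e^{-at}|X_0|^2+C)\mathbf 1_{\{|X_0|^2>e^{at}\}}\big]\le Ce^{-at}.
\]
Using \eqref{eq:stab} and \eqref{eq:P4}, we conclude that
\[
\cW_2^2(m_{2t},m^\sigma)\le2\cW_2^2(S_tm_t,S_t\hat m_t)+2\cW_2^2(S_t\hat m_t,m^\sigma)\le Ce^{(2\kappa-a)t}+Ce^{-\eps t}\le Ce^{-4\lambda_\sigma t}.
\]
This proves the convergence estimate, and uniqueness of the invariant measure follows from it.
\end{proof}

\subsection{Uniform in time propagation of chaos}
We need a substitute for the triangle inequality, a perturbation bound, and a law of large numbers.

\begin{lemma}\label{lem:tri}
For every $\delta>0$ there is $C_\delta$, independent of $N$, such that
\[
\cD(\bx,\bz)\le(1+\delta)\cD(\bx,\by)+C_\delta\cD(\by,\bz).
\]
\end{lemma}

\begin{proof}
The squared distance has this property, so it suffices to prove it for $q$. Let $u>0$. If $|y-z|\le u|x-y|$, then $|x-z|\le(1+u)|x-y|$ and $(|x|^2+|z|^2)^{1/2}\le(1+2u)(|x|^2+|y|^2)^{1/2}$. Hence $q(x,z)\le(1+2u)^4q(x,y)$. Otherwise, exchanging $x$ and $z$ gives $q(x,z)\le(1+2/u)^4q(y,z)$. It remains to take $u$ small.
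\end{proof}

\begin{lemma}\label{lem:pert}
In the setting of Section \ref{sec:coupling}, suppose that
\[
d\X_s=-[b_s(\X_s)+f_s]\,ds+\sqrt{2\sigma}\,dW_s ,
\]
where $f$ is progressively measurable for a filtration $(\mathcal F_s)$ in which $W$ is a Brownian motion, and $\max_i|f^i_s|\le C_0$. Let $\widehat\X$ solve \eqref{eq:SDE} with the same initial condition and noise. Then, for $s\le\tau$,
\[
\E\,\cD(\X_s,\widehat\X_s)\le C\int_0^s\E\sum_iw_i(\X_r)|f^i_r|^2\,dr ,
\]
where $C$ depends only on $C_0$ and the structural constants.
\end{lemma}

\begin{proof}
By \eqref{eq:lip} and Gronwall's lemma,
\[
|X^i_s-\widehat X^i_s|+\|\X_s-\widehat\X_s\|\le C\int_0^s(|f^i_r|+\|f_r\|)\,dr\le C .
\]
Thus $w_i(\widehat\X_s)\le Cw_i(\X_s)$, and
\[
\cD(\X_s,\widehat\X_s)\le C\int_0^s\sum_iw_i(\X_s)\big(|f^i_r|^2+\|f_r\|^2\big)dr.
\]
As in Lemma \ref{lem:lyap}, the drift of $w_i(\X)$ is at most $Cw_i(\X)$. So $\E[w_i(\X_s)|\mathcal F_r]\le Cw_i(\X_r)$ for $r\le s$. We conclude with the elementary inequality
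\begin{equation}\label{eq:avg}
\sum_iw_i(\bx)\|\bz\|^2=(1+2\|\bx\|^2)|\bz|^2\le2\sum_iw_i(\bx)|z^i|^2 .\qedhere
\end{equation}
\end{proof}

Define
\[
\psi^i_t(\bx)=\nabla F(x^i,\mu_\bx)-\nabla F(x^i,m_t),\qquad\Psi_t(\bx)=\sum_iw_i(\bx)|\psi^i_t(\bx)|^2 .
\]
Under \eqref{S1} we have $|\psi^i_t|\le2\Gamma$.

\begin{lemma}\label{lem:LLN}
Under \eqref{S1}, we have $\E\,\Psi_t(\bar\X_t)\le C$ and $\Psi_t(\bx)\le C\big(\Psi_t(\by)+\cD(\bx,\by)\big)$.
\end{lemma}

\begin{proof}
Fix $x$ and put $\varphi=\nabla F(x,\cdot)$. Let $Y_0,\dots,Y_n$ be independent with law $m$, and let $\mu^n$ be the empirical measure of $Y_1,\dots,Y_n$. Changing one sample changes $\varphi(\mu^n)$ by at most $2\Gamma/n$. By the Efron--Stein inequality, the variance of $\varphi(\mu^n)$ is at most $C/n$. With $\nu_u=(1-u)m+u\mu^n$, its bias is
\[
\E\,\varphi(\mu^n)-\varphi(m)=\int_0^1\E\big[\delta_m\varphi(\nu_u,Y_1)-\delta_m\varphi(\nu_u,Y_0)\big]du .
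\]
Exchanging $Y_0$ and $Y_1$ turns the second term into $\delta_m\varphi(\nu_u+\frac un(\delta_{Y_0}-\delta_{Y_1}),Y_1)$. By \eqref{S1}, the bias is therefore at most $2\Gamma/n$ in norm. Hence $\E|\varphi(\mu^n)-\varphi(m)|^2\le C/n$, uniformly in $x$ and $m$.

For $N\ge3$, removing the particles $i$ and $j$ from the empirical measure changes $\psi^i_t$ by at most $C/N$. It follows that
\[
\E\big[|\psi^i_t(\bar\X_t)|^2\,\big|\,X^i_t,X^j_t\big]\le C/N\qquad\text{for all }i,j.
\]
For $N\le2$ this bound is trivial. Together with \eqref{eq:m2}, it proves the first claim.

For the second claim, let $\bv=\bx-\by$. We have $|\psi^i_t(\bx)-\psi^i_t(\by)|\le2L(|v^i|+\|\bv\|)$ and $w_i(\bx)\le2w_i(\by)+2|v^i|^2+2\|\bv\|^2$. Since $\psi^i_t$ is bounded,
\[
\Psi_t(\bx)\le C\sum_iw_i(\bx)(|v^i|^2+\|\bv\|^2)+4\Psi_t(\by)+C|\bv|^2 .
\]
The claim follows from \eqref{eq:avg} and $\beta\,\sD\le\cD$.
\end{proof}

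\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Put $E_0=1+\E\,\sD(\X^N_0,\bar\X_0)$, which we may assume to be finite. Both $\bar\X$ and $\X^N$ are perturbations of \eqref{eq:SDE} with $F_s=F$, in the sense of Lemma \ref{lem:pert}. For $\bar\X$ the perturbation is $-\psi_t(\bar\X_t)$. For $\X^N$ we call it $f_t$. It vanishes for the system \eqref{eq:PS}, and it satisfies $|f^i_t|\le2\Gamma/N$ for the system with $\mu^{-i}$. In both cases \eqref{A2} gives $\sup_t\E\|\X^N_t\|^2\le CE_0$, so that
\begin{equation}\label{eq:f}
\sup_{t\ge0}\E\sum_iw_i(\X^N_t)|f^i_t|^2\le CE_0 .
\end{equation}

\noindent{\bf 1.} \emph{Bounded time intervals.} On an interval of length at most $\tau$, compare each of $\X^N$ and $\bar\X$ with the solution of \eqref{eq:SDE} having the same starting point and noise. By Lemmas \ref{lem:pert} and \ref{lem:LLN} and by \eqref{eq:f}, both errors, measured by $\E\,\cD$, are at most $CE_0$. The two unperturbed solutions are compared by Lemma \ref{lem:lyap}. Lemma \ref{lem:tri} and induction give, for every $T$,
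\begin{equation}\label{eq:finite}
\sup_{t\le T}\E\,\cD(\X^N_t,\bar\X_t)\le C_TE_0 .
\end{equation}

\noindent{\bf 2.} \emph{Comparison of the laws.} Let $J_t$ be the infimum of $\E\,\cD$ over all couplings of $\mathrm{Law}(\X^N_t)$ and $m_t^{\otimes N}$. Start from such a coupling, and let $W,\widetilde W$ be given by Proposition \ref{prop:step}. Run the particle system with noise $W$. Run the $N$ independent equations with drift $-\nabla F(\cdot,m_{t+s})$ with noise $\widetilde W$. After time $\tau$ we have a coupling of $\mathrm{Law}(\X^N_{t+\tau})$ and $m_{t+\tau}^{\otimes N}$.

As in Step 1, each of these two processes is within $CE_0$ of the unperturbed solution with the same starting point and noise. The two unperturbed solutions are now compared by Proposition \ref{prop:step}. Applying Lemma \ref{lem:tri} twice, with $(1+\delta)^2(1-\eps/2)\le1-\eps/4$, we get
\[
J_{t+\tau}\le(1-\eps/4)J_t+CE_0 .
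\]
With \eqref{eq:finite}, this gives $\sup_tJ_t\le CE_0$. By Lemma \ref{lem:LLN},
\begin{equation}\label{eq:Psi}
\sup_{t\ge0}\E\,\Psi_t(\X^N_t)\le CE_0 .
\end{equation}

\noindent{\bf 3.} \emph{Return to the synchronous coupling.} By \eqref{eq:m2}, there is $t_0$ such that $|m_t|_2^2\le1+(K+d)/\alpha$ for $t\ge t_0$. For these times, the costs $F(\cdot,m_t)$, viewed as independent of the measure, satisfy Assumption \ref{ass} with $\bar K$ in place of $K$. They are $(-\kappa)$-displacement monotone by \eqref{eq:semiconvex}. We are therefore in the frozen case of Section \ref{sec:coupling}. Let $\cD_1$ be the function \eqref{eq:D} for $N=1$, and put
\[
j(t)=\sum_i\E\,\cD_1(X^{i,N}_t,X^i_t).
\]
The process $X^i$ solves the frozen equation with noise $W^i$. The particle $X^{i,N}$ solves it with the same noise and with the bounded perturbation $\psi^i_t(\X^N_t)+f^i_t$. For each $i$, apply Proposition \ref{prop:step} with $\widetilde W=W$, together with Lemmas \ref{lem:tri} and \ref{lem:pert} for $N=1$. Summing over $i$, we get for $t\ge t_0$
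\begin{align*}
j(t+\tau)&\le(1-\eps/4)j(t)+C\int_t^{t+\tau}\E\sum_i\big(1+2|X^{i,N}_s|^2\big)\big|\psi^i_s(\X^N_s)+f^i_s\big|^2ds\\
&\le(1-\eps/4)j(t)+CE_0,
\end{align*}
where we used \eqref{eq:f} and \eqref{eq:Psi}. Since $\sum_i\cD_1(x^i,y^i)\le(1+A)\cD(\bx,\by)$, the bound \eqref{eq:finite} gives $j\le CE_0$ on $[0,t_0+\tau]$. Hence $\sup_tj(t)\le CE_0$, which implies \eqref{eq:PoC}. When $\X^N_0=\bar\X_0$, all terms of the sum in \eqref{eq:PoC} are equal by exchangeability.
\end{proof}

\section{Approximation of equilibria and sharpness}\label{sec:last}

\begin{proof}[Proof of Corollary \ref{cor:Nash}]
By \eqref{eq:semiconvex} and \eqref{A2}, the function $F(\cdot,m)$ is convex and has a minimizer $y_m$, which satisfies $a|y_m|^2\le c|m|_2^2+K$. Apply It\^o's formula to $|X_t-y_{m^\sigma}|^2$ for a stationary solution of \eqref{eq:MV}. Together with convexity, this gives
\[
\int\cR(x,m^\sigma)\,m^\sigma(dx)\le\int(x-y_{m^\sigma})\cdot\nabla F(x,m^\sigma)\,m^\sigma(dx)=\sigma d .
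\]
Next, \eqref{A1} yields
\begin{align*}
\cR(x,m)-\cR(x',m')&\le[F(x,m)-F(y_m,m)]-[F(x',m')-F(y_m,m')]\\
&\le L|x-y_m|\,\cW_2(m,m')+|F(x,m')-F(x',m')|\\
&\le C\big(1+|x|+|x'|+|m|_2+|m'|_2\big)\big(|x-x'|+\cW_2(m,m')\big).
\end{align*}
Couple each $X^i_t$ optimally with a variable $Y^i$ of law $m^\sigma$, independently over $i$. By Theorem \ref{thm:main}, $\E|X^{i,N}_t-Y^i|^2\le C(e^{-2\lambda_\sigma t}+N^{-1})$ for every $i$. Hence
\[
\E\,\cW_2^2(\mu^{-i}_{\X^N_t},m^\sigma)\le C(e^{-2\lambda_\sigma t}+N^{-1}+r_{N-1}^2).
\]
Take $(x,m)=(X^{i,N}_t,\mu^{-i}_{\X^N_t})$ and $(x',m')=(Y^i,m^\sigma)$ above. All second moments involved are bounded uniformly in $t$ and $N$, so the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $U(x)=\sqrt{1+x^2}$. Let $V$ be smooth and even, with $V=0$ on $[-5,5]$, $0\le V''\le1$ everywhere, and $V''=1$ outside $[-6,6]$. Define
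\[
F_\kappa(x,m)=V(x)+\kappa\cos x+U*m(x).
\]
This cost is $(-\kappa)$-displacement monotone by Example \ref{ex}(i). It satisfies Assumption \ref{ass} with $L=3$, $a=\frac12$, $c=\eta=0$, $K=32$ and $M=2$. It satisfies \eqref{S1} and \eqref{S2} because $\delta_m\nabla F_\kappa(x,m,y)=U'(x-y)$.

\medskip\noindent{\bf 1.} \emph{Even invariant measures are concentrated.} Let $\kappa\le\sigma\le1$, and let $m\in\cP_2$ be an even invariant measure. It is the invariant law of an ordinary Langevin diffusion, so its density is proportional to $e^{-F_\kappa(\cdot,m)/\sigma}$. By \eqref{eq:m2} we have $|m|_2^2\le66$, and thus $m([-12,12])\ge\frac12$.

The function $G=V+U*m$ is even and convex. It satisfies $G''\le2$ on $\R$ and $G''\ge c_0:=U''(13)/2$ on $[-1,1]$. Hence $G(x)-G(0)\le x^2$ for all $x$, and $G(x)-G(0)\ge c_0|x|/2$ for $|x|\ge1$. With $c_*=c_0/8$ and $\sigma$ small enough, we deduce that
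\begin{equation}\label{eq:tail}
\int_{|x|>1}(1+x^2)\,m(dx)\le\frac{e^2}{\sqrt{\pi\sigma}}\int_{|x|>1}(1+x^2)e^{-c_0|x|/(2\sigma)}dx\le e^{-2c_*/\sigma}.
\end{equation}

\medskip\noindent{\bf 2.} \emph{Proof of (i).} For $\kappa=0$, the invariant measure $m^\sigma$ is unique by Theorem \ref{thm:main}, hence even. Let $Y$ be a stationary solution of \eqref{eq:MV}, and let $X$ be the solution with the same noise and $X_0=Y_0+1$. Put $\Delta=X-Y$. Let $(Y',\Delta')$ be an independent copy of $(Y,\Delta)$, and let $\E'$ denote integration over this copy. Then
\[
\dot\Delta_t=-P_t\Delta_t-\E'[Q_t(\Delta_t-\Delta'_t)],\qquad\Delta_0=1,
\]
where
\[
P_t=\int_0^1V''(Y_t+u\Delta_t)\,du,\qquad Q_t=\int_0^1U''\big(Y_t-Y_t'+u(\Delta_t-\Delta_t')\big)du.
\]
Both coefficients lie in $[0,1]$, and $Q_t$ is symmetric in the two copies. With $g_t=P_t+\E'Q_t\in[0,2]$, we have
\[
\Delta_t=e^{-\int_0^tg}+\int_0^te^{-\int_s^tg}\,\E'[Q_s\Delta_s']\,ds .
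\]
Regard this as a linear equation with given coefficients. Its Picard iterations converge to $\Delta$ and preserve the property of taking values in $[0,1]$. Hence $e^{-2t}\le\Delta_t\le1$. In particular, $P_t=0$ when $|Y_t|\le1$. By the symmetry of $Q_t$ and by \eqref{eq:tail},
\[
\frac d{dt}\E\log\Delta_t=-\E P_t+\frac12\E\E'\Big[Q_t\Big(\frac{\Delta_t'}{\Delta_t}+\frac{\Delta_t}{\Delta_t'}-2\Big)\Big]\ge-\E P_t\ge-e^{-c_*/\sigma}.
\]
Therefore $\cW_2(m_t,m^\sigma)\ge\E\Delta_t\ge\exp(\E\log\Delta_t)\ge\exp(-te^{-c_*/\sigma})$.

\medskip\noindent{\bf 3.} \emph{Proof of (ii).} Let $\kappa=e^{-c_*/\sigma}$, with $\sigma$ so small that \eqref{eq:tail} holds and $\kappa\le\min(\sigma,\frac14)$. Let $\nu_0$ be the probability measure with density proportional to $e^{-(V+\kappa\cos)/\sigma}$, and consider
\[
\mathcal E(m)=\sigma\,\mathrm H(m|\nu_0)+\frac12\iint U(x-y)\,m(dx)m(dy),
\]
where $\mathrm H$ is the relative entropy. This functional is weakly lower semicontinuous and has compact sublevel sets. It therefore has a minimizer $m$, and $m\in\cP_2$ because $\nu_0$ has Gaussian tails.

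Compare $m$ with $(1-u)m+u\nu$, use the convexity of the entropy, and let $u\to0$. This shows that $m$ minimizes $\nu\mapsto\sigma\mathrm H(\nu|\nu_0)+\int U*m\,d\nu$. So its density is proportional to $e^{-F_\kappa(\cdot,m)/\sigma}$, and $m$ is invariant for \eqref{eq:MV}.

Suppose that $m$ is even. Translating it by $\pi$ changes $\mathcal E$ by
\[
\int[V(x+\pi)-V(x)]\,m(dx)-2\kappa\int\cos x\,m(dx).
\]
We have $V\ge0$ and $V(x+\pi)\le x^2\mathbf 1_{\{|x|>1\}}$, so the first integral is at most $\kappa^2$ by \eqref{eq:tail}. Again by \eqref{eq:tail}, $\int\cos x\,m(dx)\ge\frac12-\frac32\kappa^2\ge\frac14$. The change is thus at most $\kappa^2-\kappa/2<0$, which contradicts minimality. Hence $m$ and its reflection are two distinct invariant measures.

\medskip\noindent{\bf 4.} \emph{The case $\eta=a$.} Let $\varphi$ be smooth and $1$-Lipschitz, with $|\varphi|\le2$ and $\varphi(z)=z$ on $[-1,1]$. Put
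\[
F(x,m)=\frac{x^2}2-x\,\varphi\Big(\int y\,m(dy)\Big)+2U*m(x).
\]
The sum of the first two terms is displacement monotone by Jensen's inequality, and so is the last term. Condition \eqref{A1} is clear, and \eqref{A3} holds with $M=4$ and $\eta=1$. By convexity, $xU'(x-y)\ge U(x-y)-U(y)\ge|x|-2|y|-1$. Hence
\[
x\,\nabla F(x,m)\ge x^2-4|m|_1-2\ge x^2-\tfrac12|m|_2^2-10,
\]
which is \eqref{A2} with $a=1$ and $c=\frac12$.

Let $m^*$ be the invariant measure for the cost $x^2/2+2U*m$. It is unique by Theorem \ref{thm:main}, hence even. For $|z|\le1$, its translate $m^z$ by $z$ satisfies
\[
\nabla F(x,m^z)=(x-z)+2U'*m^*(x-z).
\]
So every $m^z$ with $|z|\le1$ is invariant for \eqref{eq:MV}.
\end{proof}

\end{document}
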